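# Learning-Based Testing with All Small Projections at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based testing scales by projecting the system under test onto some of its outputs. Keeping too few outputs hides states, keeping too many multiplies them, and either mistake can cost exponentially many tests.

We show that the choice need not be made. Consider a deterministic, resettable system with $p$ input letters and $k$ Boolean outputs. Suppose that some unknown set of outputs, containing those of the requirement, has a projection with at most $N$ states on which the W-method with $e$ extra states never accepts a wrong hypothesis. Given $N$ and $e$, our algorithm learns the requirement's outputs exactly with $(kN)^{O(1)}p^{e+1}k^{\log N}$ tests and no equivalence oracle, however large the system is.

A quasi-polynomial overhead is necessary, even for randomised testers. When $p\ge k\ge4\log N$ and $N\ge\max(8,2e+2)$, the optimal number of tests is $p^{e+1}(k/\log N)^{\log N}$ up to a factor $(kN)^{O(1)}$. For $p=2$, $e=0$ and $k=N$ it is $N^{(1+o(1))\log N}$. The algorithm never identifies a good projection, and we prove that finding one is NP-hard, even approximately.

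## 1 Introduction

Learning-based testing (LBT) checks a black-box system against a formal requirement by inferring a model from tests and passing it to a model checker [13]. Large systems cannot be learned in full. The method therefore rests on the hope that its cost depends only on the fragment of the system that is relevant to the requirement.

Sindhu's IKL algorithm [19] pursues this aim by *projection*. It observes the outputs named in the requirement, learns a deterministic finite automaton (DFA) for each, and combines these in a subdirect product. That paper also asks when testing may stop, and evaluates an empirical rule.

The two issues are connected, because the outputs that we observe determine how hard it is to detect a wrong model. Call a set $J$ of outputs *$(N,e)$-good* if the projection onto $J$ has at most $N$ states, and the W-method [2, 22] with $e$ extra states never accepts a wrong hypothesis for it. The second condition holds, for example, if any two states of the projection can be told apart within $e$ inputs.

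A tester who is given a good set containing the requirement's outputs can stop with an exact model after $O(N^3p^{e+1})$ tests. We ask what it costs if such a set exists but is unknown, and nothing is assumed about the other outputs. For deterministic, resettable systems we prove three results.

1. **All good projections can be learned together** (Theorems 5.3.2 and 5.3.3). Given $N$ and $e$, one deterministic algorithm, UKL (Universal Kripke Learning), learns every output that belongs to some $(N,e)$-good set. For $k\ge\log N$ it uses
$$O\big(k^2N^6\,p^{e+1}\,(k/\log N)^{\log N}\big)$$
tests, and its running time is polynomial in this bound.

2. **The overhead is necessary** (Theorem 6.2). Put $\ell=\lceil\log_pk\rceil$, and let $k\ge4\log N$ and $N\ge\max(8\ell,2e+2)$. Every randomised tester needs as many tests in the worst case, up to a factor $(kN)^{O(1)}k^{\log\ell}$, merely to decide whether one output is always false. This factor is polynomial when $p\ge k$.

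3. **Choosing a projection first is intractable** (Theorem 7.2). Even if every output is given as a DFA, it is NP-hard to find a good set containing a given output. This remains so when a quasi-polynomial loss in the number of states is allowed.

The rest of Section 1 explains the problem and reviews earlier work. Section 2 gives definitions, and Section 3 describes UKL. Section 4 constructs the state cover on which it depends, and Section 5 proves it correct. Sections 6 and 7 contain the two negative results. Section 8 concludes.

### 1.1 Projection and Testability

Consider a combination lock with a binary key $z$ of length $n$. It has lamps $0,\dots,n$, and lamp $j$ is lit when the input so far is the prefix of $z$ of length $j$. A further $n$ outputs display the last $n$ input letters. The requirement says that lamp $n$ is never lit.

A tester who projects onto lamp $n$ needs $\Omega(2^n)$ tests to find the violation (Lemma 6.1). A tester who keeps all outputs faces a model with at least $2^n$ states. Yet the projection onto the lamps has $n+2$ states, all with different outputs, and is $(n+2,0)$-good. Thus the relevant fragment can involve many outputs that the requirement does not mention.

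Existing complete methods offer three ways to proceed when a good set is only known to exist:

- Project onto the requirement and test up to the state bound $N$. This costs $p^{\Theta(N)}$ tests.
- Learn and test the whole system. Its size is not bounded in terms of $k$ and $N$.
- Run a separate learner for each of the $2^k$ sets of outputs.

To our knowledge, UKL gives the first bound for this problem that is subexponential in $\min(k,N)$ when $k$ and $N$ are polynomially related.

### 1.2 Literature Survey

Peled, Vardi and Yannakakis [17] combined Angluin's learning algorithm [1], the W-method and model checking into black box checking. Learning one automaton per output appears in IKL [13, 19] and in the work of Moerman [14] and Koenders and Moerman [7]. We use their architecture. Their correctness guarantees assume an equivalence oracle or a suitably complete set of inputs, and supplying this is the problem addressed here.

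Smaller complete test suites have been obtained from assumptions on input subalphabets [9], and knowledge of error outputs has been used to accelerate learning [10]. Vaandrager and Melse [21] prove that standard suites are complete for larger fault domains. Learning with short separating words and no equivalence queries is studied in [8]. In these works the observed outputs are fixed.

Grey-box learners such as StateInspector [12] use program analysis to select memory locations that reveal the state. In reinforcement learning, Efroni et al. [4] obtain polynomial sample bounds for an unknown set of relevant variables. They allow stochastic dynamics, but the state is observed and the irrelevant variables are independent of the inputs. We make neither of these two assumptions.

Our tools have the following sources. Breadth-first search pruned by linear dependence is due, in automata theory, to Tzeng [20], and a related principle drives exploration in [23]. Pruning by unseen tuples of variable values is used in planning [11]. The interpolation lemma is the standard monomial argument of Möller and Buchberger [15]. The monomials that it uses are those of small *cone size*, for which Forbes, Ghosh and Saxena [6] give a count similar to ours. Counterexamples are processed as by Rivest and Schapire [18], and the lower bound builds on Moore's combination locks [16]. We prove the forms of these facts that we need.

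## 2 Mathematical Preliminaries and Notation

Logarithms are to base 2, $[k]=\{1,\dots,k\}$ and $\mathbb B=\{0,1\}$. The alphabet $\Sigma$ is ordered and has $p\ge2$ letters. Words are ordered first by length and then lexicographically, so $u<v$ implies $ua<va$. Throughout, $N\ge2$.

A *system* is any function $S:\Sigma^*\to\mathbb B^k$, that is, the behaviour of a deterministic $k$-bit Kripke structure with possibly infinitely many states. A *test* $x\in\Sigma^*$ resets the system, applies $x$ and returns $S(x)$.

For $J\subseteq[k]$, the *projection* $S_J$ keeps the coordinates in $J$. A single coordinate $S_i$ is a *slice*. Write $u\sim_Jv$ if $S_J(uw)=S_J(vw)$ for all $w$. The classes of $\sim_J$ are the *states* of $S_J$, and $n(J)$ is their number. Clearly $n(\{i\})\le n(J)$ for $i\in J$.

A *hypothesis* $H$ is a finite deterministic Kripke structure in which every state is reachable and any two states are separated by some word. We write $H[x]$ for the state reached by $x$ and $H(x)$ for its output.

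Let $\mathit{Acc}(H)$ contain the least word reaching each state. This set is prefix closed. Let $\mathit{Sep}(H)$ contain $\varepsilon$ and the least separating word of each pair of distinct states. Both sets are computable in polynomial time.

**2.1. Proposition.** *If $H$ has $n$ states, then $\mathit{Sep}(H)$ has at most $n$ words, each of length less than $n$.*

**Proof.** Use the words of $\mathit{Sep}(H)$ in increasing order to refine a partition of the states. Each nonempty word separates a pair that no smaller word separates, so it adds a block. The length bound is Moore's [16]. ∎

**2.2. Definition.** A *probe set* is a finite, nonempty, prefix closed set $X\subseteq\Sigma^*$. A hypothesis $H$ with outputs $J$ *passes* with $X$ if it agrees with $S_J$ on
$$T_X(H)=\mathit{Acc}(H)\cdot\Sigma^{\le1}\cdot X\cdot\mathit{Sep}(H).$$
The set $X$ is *adequate for $J$* if every hypothesis that passes agrees with $S_J$ on all words. For $K\subseteq J$, it is *adequate for $J$ over $K$* if this holds for every passing hypothesis whose outputs in $K$ agree with $S_K$ on all words.

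For $X=\Sigma^{\le e}$, the suite $T_X(H)$ is that of the W-method with $e$ extra states. The *lookahead* $e(J)$ is the least $e$ for which $\Sigma^{\le e}$ is adequate for $J$. The set $J$ is *$(N,e)$-good* if $n(J)\le N$ and $e(J)\le e$.

Using least words only weakens our assumption. If the W-method is sound for every choice of access and separating words, it is sound for this choice.

**2.3. Lemma.** *Let $K\subseteq J$. Suppose that $u\sim_Jv$ whenever $u\sim_Kv$ and $S_J(ux)=S_J(vx)$ for all $x\in X$. Then $X$ is adequate for $J$ over $K$. In particular, a probe set that separates all states of $S_J$ is adequate for $J$.*

**Proof.** Let $H$ pass and be correct on $K$. Take $u\in\mathit{Acc}(H)$ and $a\in\Sigma$, and let $u'$ be the access word of $H[ua]$. Correctness on $K$ gives $ua\sim_Ku'$. For $x\in X$, both $uax$ and $u'x$ lie in $T_X(H)$, so
$$S_J(uax)=H(uax)=H(u'x)=S_J(u'x).$$
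Hence $ua\sim_Ju'$. By induction on length, every word $y$ is $\sim_J$-equivalent to the access word $u$ of $H[y]$. Thus $S_J(y)=S_J(u)=H(u)=H(y)$. The last claim is the case $K=\emptyset$. ∎

Outputs that have already been learned can help to expose others. The next definition allows for this.

**2.4. Definition.** A set $R\subseteq[k]$ is *$(N,X)$-testable* if $R\subseteq J_1\cup\dots\cup J_s$ for some sets such that, for each $t$, we have $n(J_t)\le N$ and $X$ is adequate for $J_t$ over $J_t\cap(J_1\cup\dots\cup J_{t-1})$.

Taking $s=1$, every subset of an $(N,e)$-good set is $(N,\Sigma^{\le e})$-testable.

## 3 Architecture of the UKL Algorithm

UKL keeps one learner for each slice. A learner gives up when it has seen more than $N$ states, since its output then belongs to no projection with at most $N$ states.

The remaining hypotheses $H_i$ have exponentially many subdirect products, and we wish to apply the W-method to all the small ones. Their separating words come from the individual $H_i$. Their access words are supplied by a procedure $\mathit{Cover}$, which does not enumerate the products.

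**Algorithm 1: UKL**

*Input:* a bound $N$, a probe set $X$, and test access to $S$.
*Output:* a set $L\subseteq[k]$ and hypotheses $H_i$ for $i\in L$.

1. Start a slice learner for each $i\in[k]$. Let $L$ index those that have not given up.
2. Let $U=\mathit{Cover}(h,N)$, where $h_i(u)=H_i[u]$ for $i\in L$, and $h_i$ is constant otherwise.
3. Let $W=\{\varepsilon\}\cup\bigcup_{i\in L}\mathit{Sep}(H_i)$.
4. For each $u\in U$ in turn, execute the tests in $u\,\Sigma^{\le1}XW$. As soon as a test $x$ has $S_i(x)\ne H_i(x)$ for some $i\in L$, give $x$ to learner $i$. Update $H_i$, or remove $i$ from $L$ if the learner gives up, and go to step 2.
5. If all the tests agree, return $(H_i)_{i\in L}$.

## 4 A State Cover for All Small Projections

### 4.1 Interpolation on Few Points

Define
$$E=\Big\{\alpha\in\mathbb Z_{\ge0}^k:\ \prod_{i=1}^k(\alpha_i+1)\le N\Big\},\qquad D=|E|.$$
We write $y^\alpha=\prod_iy_i^{\alpha_i}$, with $0^0=1$.

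**4.1.1. Lemma.** *Let $\mathbb F$ be a field, $J\subseteq[k]$, and $Z\subseteq\mathbb F^J$ with $|Z|\le N$. Every function $Z\to\mathbb F$ is a linear combination of monomials $y^\alpha$ with $\alpha\in E$ that involve only variables in $J$.*

**Proof.** Order the monomials in these variables by degree and then lexicographically. Call a monomial *standard* if, as a function on $Z$, it is not a linear combination of smaller monomials. The standard monomials are linearly independent and span all polynomial functions on $Z$. Every function on a finite set of points is polynomial, so they form a basis and there are $|Z|$ of them.

The order is compatible with multiplication, so every multiple of a nonstandard monomial is nonstandard. Hence, if $y^\alpha$ is standard, so are all its $\prod_i(\alpha_i+1)$ divisors. This product is therefore at most $|Z|\le N$. ∎

**4.1.2. Lemma.** *We have $D\le Nk^{\log N}$. If $k\ge\log N$, then also $D\le N^4(k/\log N)^{\log N}$.*

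**Proof.** The number $D$ counts the ordered factorisations of integers $m\le N$ into $k$ factors. Each $m$ has at most $\log N$ prime factors, counted with multiplicity, and each of these can be assigned to one of $k$ positions. This gives the first bound.

For the second, choose $\sigma\ge2$ with $2^\sigma=4k/\log N$. Then
$$D\le\sum_{m_1,\dots,m_k\ge1}\Big(\frac N{m_1\cdots m_k}\Big)^\sigma=N^\sigma\zeta(\sigma)^k.$$
Here $N^\sigma=N^2(k/\log N)^{\log N}$. Also
$$\zeta(\sigma)\le1+2^{-\sigma}+\int_2^\infty t^{-\sigma}\,dt\le1+3\cdot2^{-\sigma},$$
so $\zeta(\sigma)^k\le\exp(\tfrac34\log N)\le N^2$. ∎

### 4.2 The Cover Algorithm

Let $h=(h_1,\dots,h_k)$ be functions from $\Sigma^*$ to arbitrary sets, and write $h_J=(h_i)_{i\in J}$. Fix a prime $q$ with $N<q\le2N$.

**Algorithm 2: $\mathit{Cover}(h,N)$**

1. Let $U=\emptyset$, and put $\varepsilon$ in a first-in first-out queue.
2. While the queue is nonempty, remove its first word $u$ and do the following.
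   - For each $i$, number the values of $h_i$ seen so far as $0,1,2,\dots$ in order of first appearance. Let $c_i(u)$ be the minimum of $N$ and the number of $h_i(u)$.
   - Compute $\varphi(u)=(c(u)^\alpha)_{\alpha\in E}\in\mathbb F_q^D$.
   - If $\varphi(u)$ is outside the span of $\varphi(U)$, add $u$ to $U$. If $u$ was added and $|u|+1<N$, append the words $ua$, for $a\in\Sigma$, to the queue in increasing order.
3. Return $U$.

Words leave the queue in increasing order. The vectors $\varphi(u)$ for $u\in U$ are independent, so $|U|\le D$ and $h$ is injective on $U$. At most $pD+1$ words are examined.

**4.2.1. Cover Theorem.** *Let $\sim$ be a right congruence on $\Sigma^*$, and let $u$ be the least word in its class. Suppose that some $J\subseteq[k]$ satisfies:*

*(a) $h_J$ takes at most $N$ values on the words $v\le u$;*

*(b) for $v,v'\le u$, if $h_J(v)=h_J(v')$ then $v\sim v'$.*

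*Then $u\in\mathit{Cover}(h,N)$.*

**Proof.** By induction on $|u|$. Every prefix of $u$ is least in its own class, since replacing it by a smaller equivalent word would give a smaller word equivalent to $u$. The prefixes also inherit (a) and (b). They are pairwise inequivalent, so they have different values of $h_J$, and $|u|+1\le N$.

If $u=\varepsilon$, it is examined. If $u=u'a$, then $u'\in U$ by the induction hypothesis and $|u'|+1<N$, so again $u$ is examined.

Let $Y$ consist of the words examined up to and including $u$. All of them are at most $u$. By (a), each $h_i$ with $i\in J$ takes at most $N$ values on $Y$, and $c_i$ recodes these values injectively. Thus $Z=c_J(Y)$ has at most $N$ points. By (b) and the minimality of $u$, we have $c_J(u)\ne c_J(v)$ for every other $v\in Y$.

Apply Lemma 4.1.1 to the indicator function of $c_J(u)$ on $Z$. Its coefficients define a linear functional on $\mathbb F_q^D$ that equals 1 at $\varphi(u)$ and 0 at $\varphi(v)$ for all other $v\in Y$. So $\varphi(u)$ is outside the span of the earlier vectors, and $u$ is added. ∎

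The set $J$ occurs only in the proof. One run of the algorithm serves every $J$.

The theorem can also be applied directly to the system. This finds an error even in an infinite projection, provided that few states precede it.

**4.2.2. Corollary.** *Let $i\in J$, and let $z$ be the least word with $S_i(z)=1$. Suppose that the words $v\le z$ reach at most $N$ states of $S_J$, and that $X$ separates these states. Given $N$ and $X$, but not $J$, one can find $z$ with $(pD+1)|X|$ tests.*

**Proof.** Run $\mathit{Cover}$ with $h_j(u)=(S_j(ux))_{x\in X}$, and apply Theorem 4.2.1 to $\sim_J$ and $z$. ∎

## 5 Learning and Testing of DFA Families

### 5.1 The Slice Learners

We use the learner of Rivest and Schapire [18] with a state bound. We include the argument because a slice need not be regular.

**5.1.1. Lemma.** *There is a deterministic learner with the following properties for any target function $f$ on $\Sigma^*$. Until it gives up, it holds a hypothesis with at most $N$ states. It gives up only if $f$ has more than $N$ states, and it does so at the latest on receiving an $N$th counterexample. If counterexamples have length at most $m$, it uses $O(pN^2+Nm)$ tests and polynomial time.*

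**Proof.** Maintain sets of words $P$ and $V$, both initially $\{\varepsilon\}$. The *row* of $u$ is $(f(uv))_{v\in V}$. While some word $ua$ with $u\in P$ has a row different from all rows of $P$, add it to $P$. Give up as soon as $|P|>N$. The words of $P$ have distinct rows, so they reach distinct states of $f$.

When nothing can be added, form an automaton on $P$. Its initial state is $\varepsilon$, its output at $u$ is $f(u)$, and $\delta(u,a)$ is the word of $P$ with the same row as $ua$. The hypothesis is the minimisation of this automaton. Write $[y]\in P$ for the state that $y$ reaches before minimisation.

Given a counterexample $a_1\cdots a_m$, compute
$$b_j=f\big([a_1\cdots a_j]\,a_{j+1}\cdots a_m\big),\qquad0\le j\le m.$$
Since $b_0\ne b_m$, some $j$ has $b_{j-1}\ne b_j$. Put $u=[a_1\cdots a_{j-1}]$ and add $a_{j+1}\cdots a_m$ to $V$. The row of $ua_j$ now differs from that of $\delta(u,a_j)$, and it already differed from the other rows of $P$. So $P$ grows with every counterexample. Both $P$ and $V$ have at most $N+1$ words, and the bounds follow. ∎

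### 5.2 Subdirect Products

For nonempty $J\subseteq L$, let $H_J$ be the reachable part of the product of the $H_i$, $i\in J$. Thus $H_J[u]=(H_i[u])_{i\in J}$.

**5.2.1. Proposition.** *$H_J$ is a hypothesis, and $\mathit{Sep}(H_J)\subseteq\bigcup_{i\in J}\mathit{Sep}(H_i)$.*

**Proof.** A word separates two tuples exactly when it separates their entries in some coordinate. Distinct tuples differ in some coordinate, so they can be separated. Their least separating word is the least separating word for one of the coordinates. ∎

There is no such inclusion for access words. The next example shows that it does not suffice to test all products of $O(\log N)$ slices.

**5.2.2. Example.** Let the letters be $b_1<\dots<b_t<b_0$. For $1\le j\le t$, flag $j$ is set when the most recent letter other than $b_0$ was $b_j$. A binary clock shows $\min(|x|,t+1)$, and an alarm is raised exactly on $b_0^t$. The outputs determine the state, so the set of all outputs is $((t+1)(t+2),0)$-good.

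Take hypotheses that are all correct, except that the alarm is constantly false. Consider a product that omits some flag $i$. Its access words do not contain $b_0$. Indeed, each $b_0$ can be replaced by the most recent other letter, or by $b_i$ if there is none, to give a smaller word reaching the same state. Its separating words are powers of $b_1$. Hence the W-method with $e<t-1$ never tries $b_0^t$, and every product of fewer than $t$ slices passes.

### 5.3 Correctness and Complexity

Each return to step 2 of UKL gives a counterexample to some learner. By Lemma 5.1.1, the algorithm therefore terminates after at most $kN+1$ rounds. We now show that its last round performs the conformance test of every small projection.

**5.3.1. Simulation Theorem.** *Let UKL return $(H_i)_{i\in L}$ on any system $S$. For every nonempty $J$ with $n(J)\le N$:*

*(i) $J\subseteq L$;*

*(ii) $H_J$ has at most $N$ states;*

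*(iii) $H_J$ agrees with $S_J$ on $T_X(H_J)$.*

**Proof.** (i) For $i\in J$ we have $n(\{i\})\le N$, so learner $i$ never gives up.

(ii) Let $u_1<u_2<\cdots$ be the words of $\mathit{Acc}(H_J)$, and let $U$ and $W$ be the sets of the last round. The words $v\le u_j$ reach exactly $j$ states of $H_J$. Apply the Cover Theorem to the congruence "$v$ and $v'$ reach the same state of $H_J$". It gives $u_j\in U$ for all $j\le N$ for which $u_j$ exists.

Suppose that $u_{N+1}$ exists. Its longest proper prefix is among $u_1,\dots,u_N$, so all of $u_1,\dots,u_{N+1}$ lie in $U\Sigma^{\le1}$. By Proposition 5.2.1, the set $W$ separates their states in $H_J$. The last round confirmed that $H_J$ and $S_J$ agree on $U\Sigma^{\le1}W$. So these words reach $N+1$ different states of $S_J$, a contradiction.

(iii) We now have $\mathit{Acc}(H_J)\subseteq U$ and $\mathit{Sep}(H_J)\subseteq W$. Hence $T_X(H_J)\subseteq U\Sigma^{\le1}XW$, and the last round found no disagreement on this set. ∎

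**5.3.2. Correctness Theorem.** *If $R$ is $(N,X)$-testable, then $R\subseteq L$, and $H_i(x)=S_i(x)$ for all $i\in R$ and $x\in\Sigma^*$. In particular, with $X=\Sigma^{\le e}$, UKL exactly learns every output that belongs to an $(N,e)$-good set.*

**Proof.** Take $J_1,\dots,J_s$ as in Definition 2.4, omitting empty sets, and use induction on $t$. By the Simulation Theorem, $J_t\subseteq L$ and $H_{J_t}$ passes. By the induction hypothesis, it is correct on $J_t\cap(J_1\cup\dots\cup J_{t-1})$. Adequacy over this set makes it correct on $J_t$. ∎

Under this assumption, model checking $H_R$ decides any linear temporal requirement on the inputs and the outputs in $R$. So termination of UKL is a sound criterion for ending the test.

Outputs outside the sets $J_t$ may even be nondeterministic. It suffices to record the first answer to each test and reuse it, since the run is then a run on some function $S$.

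**5.3.3. Complexity Theorem.** *Let $M=n([k])$, which may be infinite. UKL uses*
$$O\big(k^2N^2\,p\,|X|\,\min(D,M)\big)$$
*tests, each shorter than $2N+|X|$, and time polynomial in $k,N,p,|X|,D$. For $X=\Sigma^{\le e}$, the number of tests is $O(k^2N^3p^{e+1}k^{\log N})$. If $k\ge\log N$, it is also $O(k^2N^6p^{e+1}(k/\log N)^{\log N})$.*

**Proof.** By Proposition 2.1, $|W|\le kN$. So each $u\in U$ accounts for at most $(p+1)|X|kN$ tests in a round.

A round processes at most $D$ words $u$. It also processes at most $M+1$. Indeed, distinct words of $U$ have distinct values of $h$, so $W$ separates them in the hypotheses. If $M+1$ of them passed their tests, $S$ would have more than $M$ states. Multiplying by $kN+1$ rounds gives the stated bound for step 4.

Words of $U$ and $W$ are shorter than $N$, and words of $X$ are shorter than $|X|$. This bounds the length of the tests in step 4, and hence of the counterexamples. The slice learners add $O(k(pN^2+N(2N+|X|)))$ tests, which is within the bound on the number of tests. Their tests prepend at most $N$ letters to a suffix of a counterexample. *Thus the stated length bound applies to step 4 only; over the whole algorithm, tests are shorter than $3N+|X|$.*

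The cover is computed by Gaussian elimination in dimension $D$. The last two claims follow from $|\Sigma^{\le e}|\le2p^e$ and Lemma 4.1.2. ∎

The term $M$ shows that the number of tests stays polynomial when the whole system is small.

Random probes can replace exhaustive lookahead.

**5.3.4. Corollary.** *Suppose that $n(J)\le N$, and that a word drawn from a given distribution separates each pair of states of $S_J$ with probability at least $\mu>0$. Let $X$ be the prefix closure of $\lceil\mu^{-1}\ln(N^2/\eta)\rceil$ independent draws. With probability at least $1-\eta$, UKL learns $S_J$ exactly.*

**Proof.** Each pair remains unseparated with probability at most $\eta/N^2$. Apply a union bound, Lemma 2.3 and Theorem 5.3.2. ∎

The parameters are needed to justify stopping, but not to find errors.

**5.3.5. Corollary.** *Let $S$ violate a safety requirement given by a finite monitor on the inputs and the outputs in $R$. Suppose that $R$ lies in an $(N,e)$-good set, where $N$ is a power of two, and put $C(N,e)=k^2N^3p^{e+1}k^{\log N}$. A failing test can be found with $O(C\log^2C)$ tests, where $C=C(N,e)$, without knowing $N$ or $e$.*

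**Proof.** Run UKL for all pairs $(N',e')$, with $N'$ a power of two, in increasing order of $C(N',e')$. After each run with $R\subseteq L$, model check $H_R$ and execute one counterexample if there is one. The run for $(N,e)$ gives a true failure. At most $\log^2C$ pairs have $C(N',e')\le C$. ∎

## 6 A Lower Bound for Test Termination

In this section the requirement says that one output, the *alarm*, is always false. A *tester* is an adaptive randomised algorithm that must decide the requirement correctly with probability at least $2/3$. It has unlimited time, may use tests of any length, and sees the outputs on every prefix of each test.

**6.1. Lemma.** *Let $Z$ be a set of words of equal length. Suppose that $S^0$ satisfies the requirement. For each $z\in Z$, let $S^z$ violate it and agree with $S^0$ on all words that do not begin with $z$. If a tester is correct on all these systems and makes at most $Q$ tests on $S^0$, then $Q\ge|Z|/3$.*

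**Proof.** Fix the random choices. Each test of the run on $S^0$ begins with at most one word of $Z$. So for all but $Q$ words $z$, the run on $S^z$ is identical. Averaging over the random choices and a uniform $z$, the tester accepts $S^z$ with probability at least $2/3-Q/|Z|$. This must be at most $1/3$. ∎

The construction below has lamps that reveal progress through a lock. It hides them among lamps that behave in the same way for every other key.

**6.2. Theorem.** *Let $\ell=\lceil\log_pk\rceil$, $k\ge4\log N$ and $N\ge\max(8\ell,2e+2)$. Suppose that a tester is correct on all finite systems with $k$ outputs in which the alarm belongs to an $(N,e)$-good set. Then in the worst case it makes at least*
$$\frac{p^{e+1}\,(k/\log N)^{\log N}}{3N^2\,k^{3+\log\ell}}$$
*tests.*

**Proof.** Put
$$d=\lfloor\log(N/\ell)\rfloor-2\ge1,\qquad m=\Big\lfloor\frac k{2\log N}\Big\rfloor,\qquad T=d\ell.$$
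Since $m\le p^\ell$, we can fix a set $A\subseteq\Sigma^\ell$ of $m$ *addresses*. Let $Z=A^d\,\Sigma^{e+1}$. Regard the first $T$ input positions as $d$ blocks of length $\ell$. On input $x$, the outputs are as follows.

- A binary *clock* shows $\min(|x|,T+1)$.
- For each $j\in[d]$ and $a\in A$, lamp $(j,a)$ is lit if $|x|\le T$ and the part of block $j$ read so far is a prefix of $a$.
- In $S^z$ the alarm is raised if $x$ begins with $z$. In $S^0$ it is never raised.

From $\ell2^{d+2}\le N$ we get $T\le N/8$. So $T+2\le N/2$, and the clock needs at most $\log N$ bits. There are $dm\le k/2$ lamps, and $\log N+1\le k/2$. Adding constant outputs gives exactly $k$.

In $S^0$ the alarm alone is a good set. For $z=z_1\cdots z_dy$ with $z_j\in A$, let $J$ consist of the clock, the alarm and the $d$ lamps $(j,z_j)$. We check that $J$ is $(N,e)$-good in $S^z$.

A word of length at most $T$ is a prefix of $z$ exactly when all these lamps are lit. Hence the $J$-output of such a word determines its state. While block $j$ is being read, only the first $j$ of the lamps can be off. These words therefore reach at most
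$$1+\sum_{j=1}^d\ell2^j\le\ell2^{d+1}-1\le N/2-1$$
states. The clock separates them from all longer words.

The state of a longer word is determined by the number of letters still needed to raise the alarm. This is one of $0,1,\dots,e,\infty$. Two of these $e+2$ states are separated by the shorter completion, which has length at most $e$. Thus $n(J)\le N/2+e+1\le N$, and $e(J)\le e$ by Lemma 2.3.

Lemma 6.1 now gives $Q\ge m^dp^{e+1}/3$. Finally, $m\ge k/(4\log N)\ge1$ and $d\ge\log N-\log\ell-3$, so
$$m^d\ge(k/\log N)^{\log N}\,N^{-2}\,k^{-3-\log\ell}.\qquad∎$$

If $p\ge k$ then $\ell=1$, and Theorems 5.3.3 and 6.2 agree up to a factor $(kN)^{O(1)}$. For $p=2$, $e=0$ and $k=N$, both bounds are $N^{(1+o(1))\log N}$.

The tests are counted on the correct system $S^0$. The bound therefore applies to every stopping rule that is reliable on this class, including any version of the rule in [19] that waits for a run of equivalent hypotheses.

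**6.3. Remark.** The upper bound has no analogue for an unknown set of relevant *inputs*. Take letters $a_j,b_j$ for $j\in[n]$. Call a word of length at most $n$ valid if its $j$th letter is $a_j$ or $b_j$ for each $j$. Let the outputs show whether the word is valid and, if so, which letters it contains. Raise the alarm on one valid word $z$ of length $n$. Restricted to the letters of $z$, the system has $n+2$ states with distinct outputs. Nevertheless, Lemma 6.1 requires $2^n/3$ tests.

## 7 Hardness of Choosing a Projection

One might try to match UKL by selecting a good set and then applying an ordinary learner. We show that the selection step is intractable, even with full knowledge of the system.

Take disjoint sets $C_1,\dots,C_t$ of *candidates*, a symmetric irreflexive *conflict* relation on the candidates, and an integer $r\ge3$. From these we build a system.

Its input letters are the candidates and $\tau_1,\dots,\tau_t$. Its outputs are *idle*, *alarm*, and lamps $(v,j)$ for each candidate $v$ and $j\in[r]$. Its key is $z=\tau_1^r\cdots\tau_t^r$. It has three modes.

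- **Idle.** The system starts here with all candidates off. The letter $v$ switches $v$ on, leaves the candidates that conflict with $v$ unchanged, and switches all others off. The true outputs are *idle* and all lamps of the candidates that are on. The letter $\tau_1$ leads to lock position 1, and any other $\tau_a$ leads to the sink.
- **Lock.** There are positions $1,\dots,tr$. The next letter of $z$ advances the position, and every other letter leads to the sink. At position $(a-1)r+j$, with $j\in[r]$, the lamps $(v,j)$ for $v\in C_a$ are lit. At position $tr$ the alarm is also raised. All other outputs are false.
- **Sink.** All outputs are false for ever.

Each slice is computed by a DFA with $tr+3$ states.

**7.1. Lemma.**

*(i) If there are candidates $v_a\in C_a$, for $a\in[t]$, no two of which conflict, then the alarm belongs to a $(t(r+1)+2,\,0)$-good set.*

*(ii) If $J$ contains the alarm and $e(J)\le r-3$, then for each $a$ it contains a lamp of some candidate in $C_a$.*

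*(iii) If $J$ contains lamps of $d$ pairwise conflicting candidates, then $n(J)\ge2^d$.*

**Proof.** (i) Take *idle*, *alarm* and all lamps of the $v_a$. In the idle mode at most one $v_a$ is on, which gives $t+1$ output values. The lock positions and the sink give $tr+1$ further values, all distinct. The current value and the next letter determine the next value. So distinct states have distinct outputs, and Lemma 2.3 applies with $X=\{\varepsilon\}$.

(ii) Suppose that $J$ contains no lamp from $C_a$. Let $G$ be the hypothesis that agrees with $S_J$ on words without $\tau_a$, and has all outputs false on every other word. It is wrong on $z$. It is right on every word with fewer than $r$ occurrences of $\tau_a$: if such a word contains $\tau_a$, it ends in the sink or at a position where all outputs in $J$ are false.

In $G$, the letter $\tau_a$ sends every state to one sink state. So it occurs in no separating word, and at most once in each access word. A test in $T_X(G)$ with $X=\Sigma^{\le r-3}$ therefore contains it at most $r-1$ times. Thus $G$ passes, and $e(J)>r-3$.

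(iii) Entering any subset of these candidates from the initial state switches on exactly that subset of them. ∎

We use the following result. An instance of *label cover* is a bipartite multigraph with sides $A$ and $B$, positive edge weights of total 1, a label set $\Lambda$, and a partial map $\pi:\Lambda\to\Lambda$ on each edge. A labelling of the vertices satisfies an edge $(a,b)$ if its map sends the label of $a$ to that of $b$. The *value* is the greatest weight that a labelling satisfies.

Dinur and Steurer [3, Corollary 1.4] prove that for every constant $c>0$, given an instance of size $n$ with $|\Lambda|\le n$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-c}$. We will use the fact that a small value forces many pairwise inconsistent labels, an idea familiar from Feige's reduction to set cover [5].

**7.2. Theorem.** *Fix $c>0$. Let a system be given by one DFA per output, with $s$ transitions in total and the alphabet part of the input. It is NP-hard to distinguish the following cases.*

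*(Yes) The alarm belongs to an $(s,0)$-good set.*

*(No) Every set $J$ containing the alarm has $n(J)>2^{(\log s)^c}$ or $e(J)>s^{1/9}$.*

*Moreover, unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm can produce, on every Yes instance, a list that includes a set $J$ containing the alarm with $n(J)\le2^{(\log s)^c}$ and $e(J)\le s^{1/9}$.*

**Proof.** Take a label cover instance with gap exponent $c+1$ and $A=[t]$. We may assume that its size $n$ is large.

Let $C_a$ consist of the pairs $v=(a,\lambda)$ such that the map of every edge at $a$ is defined on $\lambda$, and parallel edges give the same result. Write $v(b)$ for the result at a neighbour $b$ of $a$. Two candidates $v,v'$ conflict if $v(b)\ne v'(b)$ at some common neighbour $b$.

Build the system above with $r=n$. This takes polynomial time, and
$$t(r+1)+2\le s\le(n^3+2)(n^2+3)(n^2+n)\le n^8.$$
In particular, $s^{1/9}\le r-3$. A labelling of value 1 gives candidates without conflicts, so Lemma 7.1(i) yields the Yes case.

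Conversely, let $J$ contain the alarm, with $n(J)\le2^{(\log s)^c}$ and $e(J)\le s^{1/9}$. By Lemma 7.1(ii), we can choose for each $a$ a candidate $v_a\in C_a$ that has a lamp in $J$. Any such choice labels $A$.

Suppose that the $v_a(b)$ take $d$ different values at a vertex $b$. Then $d$ of the chosen candidates conflict pairwise, and Lemma 7.1(iii) gives $d\le(\log s)^c$. Give each $b$ the value that has the greatest incident weight. The resulting labelling satisfies weight at least
$$(\log s)^{-c}\ge(8\log n)^{-c}>(\log n)^{-(c+1)}.$$
So instances of small value yield the No case.

This labelling can be computed from $J$, and evaluated, in polynomial time. Trying it for every set on a list would decide the label cover instance, which proves the last claim. ∎

The same systems show that UKL can do better than learning any single projection with the W-method.

**7.3. Proposition.** *Let each $C_a$ be a singleton, and let all distinct candidates conflict. Then every $J$ containing the alarm has $n(J)\ge2^t$ or $e(J)>r-3$. Nevertheless, UKL learns the alarm exactly with $N=tr+5$ and $X=\{\varepsilon\}$.*

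**Proof.** The first claim follows from Lemma 7.1(ii) and (iii).

Let $y_m$ be the lamp lit at lock position $m$, and let $y_{tr+1}$ be the alarm. Put $J_1=\{\mathit{idle},y_1\}$ and $J_m=\{\mathit{idle},y_{m-1},y_m\}$ for $2\le m\le tr+1$. Each of these projections has at most $4+tr+1$ states.

We apply Lemma 2.3 to $J_m$, with $K=\{\mathit{idle},y_{m-1}\}$, or $K=\emptyset$ when $m=1$. In the idle mode, the $J_m$-output determines the state. Outside that mode, $\sim_K$ distinguishes each position before $m$ from all other positions and from the sink. The output $y_m$ identifies position $m$, if there is one. Later positions are $\sim_{J_m}$-equivalent to the sink. Hence the alarm is $(tr+5,\{\varepsilon\})$-testable, and Theorem 5.3.2 applies. ∎

## 8 Conclusions

The cost of learning-based testing can be bounded in terms of a relevant fragment that the tester never identifies. If the requirement's outputs lie in a projection with $N$ states and lookahead $e$, then the rest of the system enters the bound only through the number of outputs. The resulting overhead is quasi-polynomial, and it is unavoidable in general.

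As with every fault model, the existence of a good set is an assumption that black-box tests cannot confirm. Our results also assume a reliable reset and deterministic behaviour of the relevant outputs. We have not evaluated UKL experimentally.

Two questions remain. For a fixed input alphabet, our bounds differ by a factor $k^{O(\log\log k)}$ in addition to polynomial factors, and we do not know where in this gap the answer lies. It would also be useful to find natural conditions, weaker than independence from the inputs, under which irrelevant outputs cost only a polynomial factor.
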